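# The Optimal Number of Moments for Recovering Measures with Atomic and Continuous Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karapetyan, Ma, Wodecki and Mareček asked how to recover, from a moment matrix $M_N$, the support of a measure made of finitely many atoms and intervals. For precision $\varepsilon$ they obtained $N=O(1/\varepsilon)$ and $O(\varepsilon^{-3})$ operations when there is one interval, and no bound when there are several. We show that $N=O(\varepsilon^{-1/2}\log(1/\varepsilon))$ and $O(N^2)$ operations suffice for every arrangement of atoms and intervals. We determine the optimal $N$ up to an absolute constant, jointly in the precision, the separation, the density bound and the smallest mass. For a fixed measure we determine the optimal leading constant in terms of the Green function of the intervals. The lower bounds apply to all recovery methods.

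## 1. Introduction

**Motivation.** Extracting minimizers from the moment-SOS hierarchy amounts to locating the support of a measure from finitely many moments. Flat extensions do this for finitely atomic measures [3]. Once the support contains an interval, no moment matrix is flat, and the question becomes how large a matrix a given precision requires.

**Overview of prior work.** Karapetyan, Ma, Wodecki and Mareček [7] formulated this problem and solved it by clustering the roots of orthogonal polynomials. Their main result [7, Theorem 4.4] is quantitative only for a single interval. In that case they also deduce exponential convergence to the atoms from a theorem of Gonchar [6]. In several variables, thresholded Christoffel functions are used to estimate supports [17, 8].

More is known about the two extreme points of a support. Lasserre [10] bounds them using localizing matrices. Errors of order $(\log N/N)^2$ appear in the analysis of the Lanczos method by Kuczyński and Woźniakowski [9] and of measure-based hierarchies by Slot and Laurent [14]. The order is $N^{-2}$ for Jacobi weights [4]. Related lower bounds for extreme eigenvalues of matrices are in [13, 16], and the detection of spectral gaps of matrices is studied in [2]. The problem of [7] also requires the inner endpoints, and it requires telling atoms from spurious roots in the gaps.

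Our tools are classical. The test for a gap is the one behind Lehmann's inclusion intervals and harmonic Ritz values [11, 1]. We analyze it with Chebyshev needle polynomials, as in [9, 14], and with Totik's method of polynomial inverse images [15]. The lower bounds use the duality between moment matching and polynomial approximation, as in [19].

**Contributions.**

1. *Algorithm.* A single algorithm covers all three cases of [7, Theorem 4.4], with the bounds in the table below (Section 4).
2. *Optimal order.* We find the required order $N$ up to an absolute constant, uniformly in all parameters (Theorem 4.2).
3. *Optimal constant.* For a fixed measure we attain the error $(\frac12+o(1))(\log N/(\kappa N))^2$ with an explicit $\kappa$. No method guarantees a smaller constant (Theorems 4.3 and 6.2).
4. *Bounded densities and atoms.* The error drops to $O(N^{-2})$ for bounded densities, and each atom is located at an explicit exponential rate. Both rates are optimal.

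| Support | Order and operations in [7] | Order and operations here |
|---|---|---|
| One interval and atoms | $O(\varepsilon^{-1})$, $O(\varepsilon^{-3})$ | $O(\varepsilon^{-1/2}\log\frac1\varepsilon)$, $O(\varepsilon^{-1}\log^2\frac1\varepsilon)$ |
| Several intervals, atoms outside their hull | finite, no bound | as in the first row |
| General | finite, no bound | as in the first row |

## 2. Preliminaries

The matrix $M_N=M_N(\mu)=(\int x^{i+j}\,d\mu)_{i,j=0}^N$ contains the moments of degree at most $2N$. The monic orthogonal polynomials satisfy
$$xP_j=P_{j+1}+\alpha_jP_j+\beta_jP_{j-1},\qquad \beta_j=\zeta_j/\zeta_{j-1},\quad \zeta_j=\int P_j^2\,d\mu. \tag{2.1}$$
We write $T_k$ for the Chebyshev polynomials, $\|\cdot\|_E$ for the supremum norm on $E$, and $d_H$ for the Hausdorff distance. As in [7], moments are exact and operations are counted in the Blum–Shub–Smale model.

Let $E=\bigcup_{i=1}^m[a_i,b_i]$ be a union of disjoint nondegenerate intervals. Let $g_E$ be the Green function of $\mathbb C\setminus E$ with pole at infinity. We use the following standard facts [12, 15, 18].

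The function $g_E$ is continuous, and the Bernstein–Walsh inequality states that
$$|p(z)|\le e^{D g_E(z)}\|p\|_E\qquad(\deg p\le D,\ z\in\mathbb C). \tag{2.2}$$
Put $H(x)=\prod_i(x-a_i)(x-b_i)$. There is a unique monic polynomial $Y$ of degree $m-1$ with $\int_{b_i}^{a_{i+1}}Y/\sqrt{|H|}=0$ for $1\le i<m$. On the complementary interval adjacent to an endpoint $e$, we have $g_E(x)=|\int_e^xY/\sqrt{|H|}|$. Hence, as $x\to e$ in that interval,
$$g_E(x)=(\kappa_e+o(1))\sqrt{|x-e|},\qquad \kappa_e=\frac{2|Y(e)|}{\sqrt{|H'(e)|}}>0. \tag{2.3}$$
By these formulas, $\kappa_e$ and $g_E(x)$ depend continuously on the endpoints of $E$.

**Theorem 2.1** (Polynomial inverse images [15, Theorem 2.1]). *For every $\gamma>0$ there is a real polynomial $R$ such that $F=\{z\in\mathbb C:R(z)\in[-1,1]\}$ consists of $m$ real intervals whose endpoints are within $\gamma$ of the corresponding endpoints of $E$.*

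For such a set, $R=\pm1$ at the endpoints, and with $d=\deg R$,
$$|R(x)|=\cosh(d\,g_F(x))\qquad(x\in\mathbb R\setminus F). \tag{2.4}$$

## 3. Problem definition

We use Assumption 3.2 and Problem 3.7 of [7], with the support bound rescaled to $1$.

**Assumption 3.1.** The probability measure $\mu=\mu_{ac}+\mu_{pp}$ has support $S\subset[-1,1]$. The set $E=\operatorname{supp}\mu_{ac}$ consists of $m\ge0$ disjoint nondegenerate intervals, on which the density is bounded below by a positive constant. The part $\mu_{pp}$ consists of $r\ge 0$ atoms $x_1,\dots,x_r\notin E$.

A *component* is one of the intervals or one of the atoms.

**Definition 3.2.** Let $0<\Delta\le\frac12$, $0<c\le\frac18$ and $0<w\le\frac14$. The class $\mathcal M(\Delta,c,w)$ consists of the measures satisfying Assumption 3.1 for which

- distinct components are at distance at least $\Delta$;
- the density is at least $c$ on $E$;
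- each component has mass at least $w$.

The parameters may always be decreased, so every measure satisfying Assumption 3.1 lies in such a class.

**Problem 3.3.** Given $0<\varepsilon<\Delta/2$, use finitely many moments to find a set $A=A_{pp}\cup A_{ac}$ such that

- $d_H(A,S)<\varepsilon$;
- for each atom $x_j$, exactly one point of $A_{pp}$ lies in $(x_j-\varepsilon,x_j+\varepsilon)$;
- $A_{ac}\subset E+(-\varepsilon,\varepsilon)$.

## 4. Our results

### 4.1. Testing for a gap

**Definition 4.1.** For $u\le v$, the interval $(u,v)$ is *vacant* at order $N$ if
$$\int(x-u)(x-v)\,p(x)^2\,d\mu\ge0\quad\text{for all real }p\text{ with }\deg p\le N-1 .$$

Vacancy depends only on $M_N$. An interval that misses $S$ is vacant, so a failed test certifies a point of the support. In particular, the test never reports a spurious atom. Section 5 gives a quantitative converse: a long vacant interval can overlap $S$ only very near its ends.

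### 4.2. From the test to an algorithm

A coarse scan finds the components. Bisection then approaches each component $[a,b]$ from both sides and produces $\hat a>a$ and $\hat b<b$. At an atom these two estimates must cross, which is how atoms are recognized.

**Algorithm 1** (`GapLoc`). *Input:* $M_N$, a scale $\delta$ and a tolerance $\eta$. Put $h=\delta/3$.

1. Compute the coefficients in (2.1).
2. Mark each $z\in h\mathbb Z\cap[-1-h,1+h]$ for which $(z-h,z+h)$ is not vacant.
3. For each maximal run $z',\dots,z''$ of consecutive marked points, do the following.
   - Put $u=z'-h$, $v_0=u$ and $v_1=u+2h$.
   - While $v_1-v_0>\eta$, put $v=(v_0+v_1)/2$. Replace $v_0$ by $v$ if $(u,v)$ is vacant, and otherwise replace $v_1$ by $v$.
   - Put $\hat a=v_1$. Obtain $\hat b$ by the mirror-image procedure, starting from $z''+h$.
   - If $\hat a<\hat b$, add $[\hat a,\hat b]$ to $A_{ac}$. Otherwise add $(\hat a+\hat b)/2$ to $A_{pp}$.

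### 4.3. Guarantees

**Theorem 4.2** (Optimal order). *Let $0<\varepsilon<\Delta/2$ and*
$$N_*=\frac{1}{\sqrt{\varepsilon\Delta}}\log\frac1{c\varepsilon}+\frac1\Delta\log\frac1w .$$

1. *Suppose that*
$$\sqrt{\varepsilon\Delta}\le\delta\le\Delta,\qquad N\ge\frac{50}{\sqrt{\varepsilon\Delta}}\log\frac1{c\varepsilon}+\frac{10}\delta\log\frac1w. \tag{4.1}$$
*Then Algorithm 1 with $\eta=\varepsilon/2$ solves Problem 3.3 for every $\mu\in\mathcal M(\Delta,c,w)$, using $O(N^2)$ arithmetic operations and comparisons. In particular, $N\ge50N_*$ suffices when $\delta=\Delta$.*
2. *If $N<N_*/14$, no method that sees only $M_N$ and the parameters solves Problem 3.3 for all $\mu\in\mathcal M(\Delta,c,w)$.*

The algorithm does not use $m$, $r$, $c$ or $w$. It does not need $\Delta$ either: for a fixed measure and small $\varepsilon$, the choice $\delta=\varepsilon^{1/4}$ satisfies (4.1) with $N=O(\varepsilon^{-1/2}\log(1/\varepsilon))$.

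*Proof.* Part 2 follows from Theorem 6.1 and the triangle inequality for $d_H$. We prove part 1. The correctness argument applies to any $\eta\le\varepsilon/2$.

*The scan.* Every marked point is at distance less than $h$ from $S$. By Theorem 5.1(a), every grid point within $h/2$ of $S$ is marked.

Let $[a,b]$ be a component, with $a=b$ for an atom. All grid points in $(a-h,b+h)$ are marked, except possibly the first and the last, and at least one is marked. So the marked points in this interval are consecutive. Since $\Delta\ge3h$, an unmarked grid point separates them from those of any other component. Thus runs correspond bijectively to components.

The first point of the run for $[a,b]$ satisfies $a-h<z'<a+h/2$. Hence $a-2h<u<a-h/2$.

*The bisection.* Throughout the loop, $(u,v_0)$ is vacant and $(u,v_1)$ is not. As $(u,a)$ misses $S$, we have $v_1>a$. Theorem 5.1(b) gives $v_0<a+\varepsilon/2$. Together with the mirror-image argument, this yields
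$$a<\hat a<a+\varepsilon,\qquad b-\varepsilon<\hat b<b. \tag{4.2}$$

If $\hat a<\hat b$, the component is an interval that contains $[\hat a,\hat b]$, and their Hausdorff distance is less than $\varepsilon$. Otherwise the returned point lies in $(b-\varepsilon,a+\varepsilon)$, so its distance from every point of $[a,b]$ is less than $\varepsilon$.

An atom always falls in the second case. The output for any other component is farther than $\Delta-\varepsilon>\varepsilon$ from that atom. All conditions of Problem 3.3 follow.

*The cost.* Let $\pi_j$ be the coefficient of $x^{j-1}$ in $P_j$. Orthogonality gives
$$\zeta_j=\int x^jP_j\,d\mu,\qquad \alpha_j=\pi_j+\zeta_j^{-1}\int x^{j+1}P_j\,d\mu .$$
Hence step 1 costs $O(N^2)$, as in Chebyshev's algorithm [5]. We stop at $n=N$, or earlier at the first $n$ with $\zeta_n=0$. In the latter case $P_0,\dots,P_{n-1}$ span $L^2(\mu)$.

Vacancy means that the matrix $(\int(x-u)(x-v)P_iP_j\,d\mu)_{i,j<n}$ is positive semidefinite. By (2.1), this matrix is pentadiagonal and each entry costs $O(1)$. Symmetric elimination decides semidefiniteness in $O(N)$ operations: it rejects at a negative pivot, or at a zero pivot whose row is nonzero.

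The scan uses $O(1/\delta)$ tests and the bisections use $O(\Delta^{-1}\log(1/\varepsilon))$ tests. Both counts are $O(N)$ by (4.1). ∎

For a fixed measure with $m\ge1$ and an endpoint $e$ of $E$, put
$$\tau_N(e)=\Big(\frac{\log N}{\kappa_eN}\Big)^2,\qquad \kappa(\mu)=\min_e\kappa_e .$$

**Theorem 4.3** (Sharp asymptotics). *Fix $\mu\in\mathcal M(\Delta,c,w)$ with $m\ge1$. Run Algorithm 1 with $1/\log N\le\delta\le\Delta$ and $\eta\le N^{-2}$. For all large $N$ it returns exactly $m$ intervals, all contained in $E$, and exactly $r$ points. As $N\to\infty$, the following hold.*

*(a) Each endpoint $e$ is found with error at most $(1+o(1))\tau_N(e)$. Move each returned endpoint outward by $\tau_N/2$, computed from (2.3) for the returned intervals. The resulting set $A_N^*$ satisfies*
$$d_H(A_N^*,S)\le\Big(\frac12+o(1)\Big)\Big(\frac{\log N}{\kappa(\mu)N}\Big)^2 .$$

*(b) If the density is bounded above and $\delta$ is fixed, the uncorrected output satisfies $d_H(A,S)=O(N^{-2})$.*

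*(c) The atom $x_j$ is found with error at most $\eta+\exp\big(-(2g_E(x_j)-o(1))N\big)$.*

*Proof.* For large $N$, condition (4.1) holds with $\varepsilon=1/N$. Then (4.2) gives the numbers of intervals and points, and the inclusion in $E$.

Since $a<\hat a\le v_0+\eta$, Theorem 5.2 gives the endpoint bound in (a), as well as (b) and (c). The returned endpoints converge to the true ones, so by continuity the computed correction at $e$ is $(\frac12+o(1))\tau_N(e)$. The uncorrected error points inward and lies in $[0,(1+o(1))\tau_N(e)]$. The corrected error is therefore at most $(\frac12+o(1))\tau_N(e)$. The errors at the atoms are $O(N^{-2})$, which is of smaller order. ∎

By (a), precision $\varepsilon$ is reached at order
$$N=(1+o(1))\,\frac{\log(1/\varepsilon)}{\kappa(\mu)\sqrt{8\varepsilon}} .$$
Theorem 6.2 shows that all three parts of Theorem 4.3 are optimal.

## 5. New results on vacant intervals

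Let $h=\delta/3$, and let $a$ be the left endpoint of a component, possibly an atom. Call $(u,v)$ a *probe at $a$* if $a-2h<u<a-h/2$ and $u\le v\le u+2h$. The statements for right endpoints follow by reflection.

**Theorem 5.1** (Uniform bounds). *Let $\mu\in\mathcal M(\Delta,c,w)$ and $0<\varepsilon<\Delta/2$, and assume (4.1).*

*(a) If $\operatorname{dist}(z,S)\le h/2$, then $(z-h,z+h)$ is not vacant.*

*(b) Every vacant probe at $a$ has $v<a+\varepsilon/2$.*

The proof is in Appendix A.1.

**Theorem 5.2** (Asymptotic bounds). *Fix $\mu\in\mathcal M(\Delta,c,w)$ with $m\ge1$, and let $1/\log N\le\delta\le\Delta$. The following hold as $N\to\infty$, uniformly over vacant probes $(u,v)$ at $a$.*

*(a) If $a$ is an endpoint of $E$, then $v-a\le(1+o(1))\tau_N(a)$.*

*(b) If in addition the density is bounded above and $\delta$ is fixed, then $v-a\le O(N^{-2})$.*

*(c) If $a$ is an atom, then $v-a\le\exp(-(2g_E(a)-o(1))N)$.*

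The proof is in Appendix A.2.

## 6. Limits of recovery from moments

**Theorem 6.1.** *If $0<\varepsilon<\Delta/2$ and $N<N_*/14$, there are two measures in $\mathcal M(\Delta,c,w)$ with the same $M_N$ whose supports are at Hausdorff distance at least $2\varepsilon$.*

The proof is in Appendix A.3.

These two measures depend on $N$. Part (a) of the next theorem shows that the logarithm and the constant $\frac12$ are unavoidable even for a single measure fixed for all $N$.

**Theorem 6.2.** *Let $\mu_0$ satisfy Assumption 3.1, with $m\ge1$ and support in $(-1,1)$. All measures below also satisfy Assumption 3.1, with the same $m$ and $r$.*

*(a) Let $\Phi_N$ be any maps from moment matrices of order $N$ to nonempty compact subsets of $\mathbb R$. There is a measure $\mu$, arbitrarily close to $\mu_0$ in total variation and in Hausdorff distance of supports, such that*
$$\limsup_{N\to\infty}\Big(\frac{\kappa(\mu)N}{\log N}\Big)^2d_H\big(\Phi_N(M_N(\mu)),\operatorname{supp}\mu\big)\ge\frac12 .$$

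*(b) There is $\lambda>0$ such that, for all large $N$, some $\mu_N$ satisfies $M_N(\mu_N)=M_N(\mu_0)$ and $d_H(\operatorname{supp}\mu_N,\operatorname{supp}\mu_0)=\lambda N^{-2}$. If $\mu_0$ has a bounded density, the densities of the $\mu_N$ are uniformly bounded.*

*(c) Let $x_j$ be an atom of $\mu_0$ and let $\gamma>0$. For all large $N$ there are two measures with the same $M_N$, one with the support of $\mu_0$ and the other with $x_j$ displaced by $e^{-(2g_E(x_j)+\gamma)N}$.*

*In (b) and (c), all the measures lie in one class $\mathcal M(\Delta,c,w)$ independent of $N$.*

The proof is in Appendix A.4.

## 7. Examples

For one interval $[a,b]$, formula (2.3) gives $\kappa^2=4/(b-a)$. The optimal error is therefore asymptotic to $\frac{b-a}{8}(\log N/N)^2$, regardless of the atoms. For $E=[-1,1]$, precision $\varepsilon$ is reached at $N\sim\log(1/\varepsilon)/(4\sqrt\varepsilon)$.

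For $E=[-b,-a]\cup[a,b]$ with $0<a<b$, we have $Y(x)=x$. Hence
$$\kappa_{\pm a}^2=\frac{2a}{b^2-a^2},\qquad \kappa_{\pm b}^2=\frac{2b}{b^2-a^2}.$$
The inner endpoints are the harder ones, and the optimal error is asymptotic to $\frac{b^2-a^2}{4a}(\log N/N)^2$.

## 8. Conclusion

The recovery problem of [7] is solvable in polynomial time in its full generality, and the optimal order of the moment matrix is $\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))$. The logarithm is the price of allowing unbounded densities. Like the guarantees in [7], ours concern exact moments and exact arithmetic. We have not analyzed rounding errors or pseudo-moments that come from no measure in the class.

## Appendix A. Proofs

We use vacancy of $(u,v)$ in the form
$$\int_{(u,v)}(x-u)(v-x)\,p^2\,d\mu\le\int_{S\setminus(u,v)}(x-u)(x-v)\,p^2\,d\mu\qquad(\deg p\le N-1). \tag{A.1}$$

### A.1. Proof of Theorem 5.1

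**Lemma A.1.** *Let $N\ge12$ and let $(u,v)$ be vacant. Suppose that $(u,v)\subset(u',v')\subset[-2,2]$ and $\mu((u',v')\setminus(u,v))=0$. Then*
$$\int_{(u,v)}(x-u)(v-x)\exp\Big(\frac N2\sqrt{(x-u')(v'-x)}\Big)\,d\mu\le36 .$$

*Proof.* Put $q(x)=(x-u')(v'-x)/9$, $k=\lfloor(N-1)/2\rfloor$ and $p=T_k(1+2q)$. On $[-1,1]\setminus(u',v')$ we have $-1\le q\le0$, so $|p|\le1$. The right side of (A.1) is thus at most $9$.

On $(u,v)$ we have $0<\sqrt q\le2/3$, so $\operatorname{arsinh}\sqrt q\ge0.9\sqrt q$. Therefore
$$p^2=\cosh^2(2k\operatorname{arsinh}\sqrt q)\ge\tfrac14\exp\big(1.2\,k\sqrt{(x-u')(v'-x)}\big).$$
Finally, $1.2k\ge0.6(N-2)\ge N/2$. ∎

Put $Q=(c\varepsilon)^{-5}$. Since $c\le\frac18$ and $c\varepsilon<\frac1{32}$, we have $Q>9000/(c\varepsilon^3)$. Condition (4.1) gives $N\ge12$, $\delta>\varepsilon$ and
$$e^{N\sqrt{\varepsilon\Delta}/10}\ge Q,\qquad e^{N\delta/10}\ge Q/w. \tag{A.2}$$

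*(a)* Suppose that $(u,v)=(z-h,z+h)$ is vacant. Take $y\in S$ with $|y-z|\le h/2$, and put $I=[y-h/4,y+h/4]$. The component of $y$ either lies in $I$ or meets $I$ in an interval of length at least $h/4$. Hence $\mu(I)\ge\min(w,ch/4)\ge wch/4$.

On $I$ we have $(x-u)(v-x)\ge7h^2/16$. Lemma A.1 with $(u',v')=(u,v)$ gives
$$\tfrac7{64}\,wch^3\,e^{\sqrt7Nh/8}\le36 .$$
Since $h=\delta/3$, this implies $e^{N\delta/10}\le9000/(wc\delta^3)<Q/w$, contradicting (A.2).

*(b)* Suppose that $v\ge a+\varepsilon/2$. Put $I=[a,a+\varepsilon/4]$ and $u'=a-\Delta$. On $I$ we have $(x-u)(v-x)\ge(\delta/6)(\varepsilon/4)\ge\varepsilon^2/24$.

If the component of $a$ contains $I$, take $v'=v$. Then $\mu(I)\ge c\varepsilon/4$, and $(x-u')(v'-x)\ge\varepsilon\Delta/4$ on $I$. Lemma A.1 gives
$$e^{N\sqrt{\varepsilon\Delta}/4}\le3456/(c\varepsilon^3)<Q.$$

Otherwise the component lies in $I$, and we may take $v'=a+\Delta$. Then $\mu(I)\ge w$, and $(x-u')(v'-x)\ge\Delta^2/4$ on $I$. Lemma A.1 gives
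$$e^{N\Delta/4}\le864/(w\varepsilon^2)<Q/w.$$

Both cases contradict (A.2). ∎

### A.2. Proof of Theorem 5.2

Put $t=v-a$. We may assume $t>0$. Theorem 5.1(b) with $\varepsilon=1/N$ shows that $t<1/N$ for large $N$. Constants $C$ below do not depend on $N$, $\delta$, $u$ or $v$.

*(a) and (b).* Fix $\theta\in(0,1)$. Move every endpoint of $E$ other than $a$ outward by $3\gamma$. Apply Theorem 2.1 with accuracy $\gamma$ to the enlarged set, obtaining $F$ and a polynomial $R$ of degree $d$. Let $a'$ be the endpoint of $F$ corresponding to $a$. Fix $\gamma$ so small that the constant (2.3) of $F$ at $a'$ exceeds $\theta\kappa_a$. After a change of sign, $R(a')=1$.

Put $R_v(x)=R(x-v+a')$. For large $N$ we have $|v-a'|<2\gamma$, so the translate $F+v-a'$ contains $E\setminus[a,v)$. Thus
$$R_v(v)=1,\qquad |R_v|\le1\ \text{ on }E\setminus[a,v).$$
By (2.3) and (2.4), for large $N$,
$$R_v(x)\ge\cosh\big(d\,\theta\kappa_a\sqrt{v-x}\big)\qquad(a\le x\le v). \tag{A.3}$$

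We apply (A.1) to
$$p(x)=\Big(\frac{1-T_k(R_v(x))}{x-v}\Big)^2\prod_{j=1}^r(x-x_j),\qquad k=\Big\lfloor\frac{N-r}{2d}\Big\rfloor .$$
This is a polynomial of degree at most $N-2$, and it vanishes at every atom.

*The right side of (A.1).* On $[-1,1]$ we have $|1-T_k(y)|\le\min(2,k^2|1-y|)$. On $E$ we have $|1-R_v(x)|\le C|x-v|$. Hence, on $E\setminus[a,v)$,
$$(x-u)(x-v)\,p(x)^2\le C\min\big(|x-v|^{-3},\,N^8|x-v|\big).$$
The last function is at most $CN^6$, and its Lebesgue integral is at most $CN^4$. So the right side of (A.1) is at most $CN^6$ in general, and at most $CN^4$ for a bounded density.

*The left side of (A.1).* Put $I=[a,a+(1-\theta^2)t]$ and $\xi=kd\,\theta^2\kappa_a\sqrt t$. For large $N$ we have $I\subset E$, so $\mu(I)\ge c(1-\theta^2)t$. On $I$,
$$x-u\ge\delta/6,\qquad \theta^2t\le v-x\le t,\qquad |x-x_j|\ge\Delta .$$
By (A.3), $T_k(R_v)\ge\cosh\xi$ on $I$. The left side is therefore at least $C^{-1}\delta\,t^{-2}(\cosh\xi-1)^4$.

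*Comparison.* Since $kd=N/2+O(1)$, we have $N^4t^2\le C\xi^4$. It follows that
$$\Big(\frac{\cosh\xi-1}{\xi}\Big)^4\le\begin{cases}CN^2/\delta&\text{in general},\\ C/\delta&\text{for a bounded density}.\end{cases}$$
As $1/\delta\le\log N$, the first bound gives $\xi\le(\frac12+o(1))\log N$. Equivalently, $t\le(\theta^{-4}+o(1))\tau_N(a)$. Letting $\theta\uparrow1$ proves (a). For fixed $\delta$, the second bound gives $\xi=O(1)$, which proves (b).

*(c)* Fix $\gamma>0$. Apply Theorem 2.1 to a slight enlargement of $E$. By continuity we obtain $F\supset E$ with $a\notin F$ and $g_F(a)>g_E(a)-\gamma$. Take
$$p(x)=T_k(R(x))\prod_{x_j\ne a}(x-x_j),\qquad k=\lfloor(N-r)/d\rfloor .$$
Then $\deg p\le N-1$, $|p|\le C$ on $E$, and $p$ vanishes at the other atoms. By (A.1) and (2.4),
$$\delta\,t\cosh^2(kd\,g_F(a))\le C.$$
Hence $t\le C(\log N)\,e^{-2N(g_E(a)-\gamma)}$. Since $\gamma$ is arbitrary, (c) follows. ∎

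### A.3. Proof of Theorem 6.1

For a compactly supported finite signed measure $\nu$, define
$$K_N(\nu)=\sup\Big\{\Big|\int p\,d\nu\Big|:\ \deg p\le2N,\ \|p\|_E\le1\Big\}.$$

**Lemma A.2.** *If $K>K_N(\nu)$, there is $f\in L^1(E)$ with $\|f\|_1\le K$ such that $f^+dx$ and $\nu+f^-dx$ have the same moments up to degree $2N$.*

*Proof.* Equip the polynomials of degree at most $2N$ with the norm $\|\cdot\|_E$. The functionals $p\mapsto\int_Epf\,dx$ with $\|f\|_1\le K$ form a convex set with support function $K\|p\|_E$. Its closure is therefore the dual ball of radius $K$.

In finite dimension, a convex set contains the interior of its closure. So this set contains the functional $p\mapsto\int p\,d\nu$. Now write $f=f^+-f^-$. ∎

Let $E=[-1,-\Delta]\cup[\Delta,1]$. Applying (2.4) to $R(x)=(1+\Delta^2-2x^2)/(1-\Delta^2)$ gives
$$g_E(x)=\operatorname{arsinh}\sqrt{\frac{\Delta^2-x^2}{1-\Delta^2}}\le\frac54\sqrt{\Delta^2-x^2}\qquad(|x|\le\Delta).$$
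Let $\nu_1$ have density $c$ on $[\Delta-2\varepsilon,\Delta]$, and let $\nu_2$ be an atom of mass $w$ at $0$. By (2.2),
$$K_N(\nu_1)\le2c\varepsilon\,e^{5N\sqrt{\varepsilon\Delta}},\qquad K_N(\nu_2)\le w\,e^{5N\Delta/2}.$$

Suppose that both quantities are at least $\frac12$. Using $c\varepsilon<\frac1{32}$ and $w\le\frac14$, we get
$$N\sqrt{\varepsilon\Delta}\ge\frac15\log\frac1{4c\varepsilon}\ge\frac3{25}\log\frac1{c\varepsilon},\qquad N\Delta\ge\frac25\log\frac1{2w}\ge\frac15\log\frac1w .$$
Then $N_*\le(\frac{25}3+5)N\le14N$, contrary to the hypothesis.

So $K_N(\nu)<\frac12$ for some $\nu\in\{\nu_1,\nu_2\}$. Lemma A.2 gives positive measures $f^+dx$ and $\nu+f^-dx$ with equal moments up to degree $2N$ and common mass at most $\frac12$. Add to both the multiple of Lebesgue measure on $E$ that makes them probability measures.

The added part has density at least $\frac14$, and mass at least $\frac14$ on each interval. In both supports the components are at least $\Delta$ apart. Thus both measures lie in $\mathcal M(\Delta,c,w)$. The Hausdorff distance between their supports is $2\varepsilon$ for $\nu_1$ and $\Delta>2\varepsilon$ for $\nu_2$. ∎

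### A.4. Proof of Theorem 6.2

**Lemma A.3.** *Let $\mu$ satisfy Assumption 3.1 with $m\ge1$, fix $n\ge0$, and suppose that $K_N(\nu_N)\to0$. For $N\ge n$ there are $\varphi_N^0,\varphi_N^1\in L^1(E)$, with $\|\varphi_N^i\|_1\to0$ and $\varphi_N^i\ge-o(1)$ uniformly on $E$, such that*
$$\mu^0=\mu+\varphi_N^0\,dx,\qquad \mu^1=\mu+\nu_N+\varphi_N^1\,dx$$
*satisfy $M_N(\mu^0)=M_N(\mu^1)$ and $M_n(\mu^0)=M_n(\mu^1)=M_n(\mu)$. In particular, both have mass one.*

*Proof.* Lemma A.2 gives $f=f_N$ with $\|f\|_1\to0$. Let $q$ be the polynomial of degree at most $2n$ with $\int_Epq=\int_Epf^+$ for all $p$ of degree at most $2n$. Since $n$ and $E$ are fixed, $\|q\|_E\le C\|f\|_1\to0$. Take $\varphi_N^0=f^+-q$ and $\varphi_N^1=f^--q$. ∎

Let $\mu_0$ have density at least $2c$ on its intervals and separation at least $\Delta$.

*(a)* Let $\rho>0$ be the required closeness. Choose $t_0>0$ smaller than $\rho$, $\Delta/3$ and the distance from $\operatorname{supp}\mu_0$ to $\pm1$. Put $N_0=0$. We construct $\mu_k$, $N_k$ and $t_k$ inductively.

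Given $\mu_{k-1}$, choose an endpoint $e$ with $\kappa_e=\kappa(\mu_{k-1})$, and put $\theta=k/(k+1)$. Let $J$ be the interval of length $t=\theta^2\tau_N(e)$ that adjoins the support at $e$ from outside. Let $\nu_N$ have density $2c$ on $J$. By (2.2) and (2.3), applied to the intervals of $\mu_{k-1}$,
$$K_N(\nu_N)\le2ct\,e^{2N(\kappa_e+o(1))\sqrt t}=N^{2\theta-2+o(1)}\to0 .$$

Apply Lemma A.3 to $\mu_{k-1}$ with $n=N_{k-1}$. Fix $N=N_k>N_{k-1}$, and write $t_k$ for the corresponding $t$. We take $N_k$ so large that

- $t_k\le t_{k-1}/(k+1)$;
- $\mu^0$ and $\mu^1$ are within $2^{-k}\rho$ of $\mu_{k-1}$ in total variation;
- both have density at least $(1+2^{-k})c$ on their intervals.

The measures $\mu^0$ and $\mu^1$ share $M_{N_k}$, and their supports are at Hausdorff distance $t_k$. So $\Phi_{N_k}$ errs by at least $t_k/2$ on one of them. Call that one $\mu_k$.

The measures $\mu_k$ converge in total variation to a probability measure $\mu$ within $\rho$ of $\mu_0$, with the same atomic part. Their intervals increase, and the total added length is $\sum_{k\ge1}t_k<t_0$. Hence the limiting intervals stay inside $(-1,1)$ and stay separated from each other and from the atoms. The density of $\mu$ is at least $c$ on them and zero elsewhere. Thus $\mu$ satisfies Assumption 3.1.

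Later steps preserve $M_{N_k}$, so $M_{N_k}(\mu)=M_{N_k}(\mu_k)$. Moreover,
$$d_H(\operatorname{supp}\mu,\operatorname{supp}\mu_k)\le\sum_{j>k}t_j=o(t_k).$$
So $\Phi_{N_k}$ errs on $\mu$ by at least $(\frac12-o(1))t_k$. Finally, $\kappa(\mu_{k-1})\to\kappa(\mu)$ by continuity, which gives
$$t_k=(1+o(1))\Big(\frac{\log N_k}{\kappa(\mu)N_k}\Big)^2 .$$
This proves (a).

*(b)* Let $\ell$ be the shortest length of an interval of $E$, and let $\deg p\le2N$. By Markov's inequality, $|p|\ge\frac12\|p\|_E$ on some subinterval of $E$ of length $\ell/(16N^2)$. Hence $\|p\|_E\le32N^2\ell^{-1}\|p\|_{L^1(E)}$.

Let $\nu_N$ have density $2c$ on an interval of length $\lambda N^{-2}$ adjoining $E$ at an endpoint $e$. For large $N$, (2.2) and (2.3) give
$$\Big|\int p\,d\nu_N\Big|\le64\,c\,\lambda\,\ell^{-1}e^{2(\kappa_e+1)\sqrt\lambda}\,\|p\|_{L^1(E)}.$$
Fix $\lambda$ so small that the right side is at most $c\|p\|_{L^1(E)}$.

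By the Hahn–Banach theorem, there is $f$ on $E$ with $|f|\le c$ and $\int_Epf\,dx=\int p\,d\nu_N$ for all such $p$. The measure $\mu_N=\mu_0+\nu_N-f\,dx$ has the required properties.

*(c)* Put $g=g_E(x_j)$ and $s=e^{-(2g+\gamma)N}$. Define $\nu_N$ by
$$\int p\,d\nu_N=\mu_0(\{x_j\})\big(p(x_j+s)-p(x_j)\big).$$
Adding $\nu_N$ to $\mu_0$ moves the atom from $x_j$ to $x_j+s$.

On a small fixed complex disc about $x_j$ we have $g_E\le g+\gamma/4$. By (2.2) and Cauchy's estimate, $|p'|\le Ce^{(2g+\gamma/2)N}\|p\|_E$ on the concentric disc of half the radius, whenever $\deg p\le 2N$. Hence $K_N(\nu_N)\le Ce^{-\gamma N/2}\to0$. Lemma A.3 with $n=0$ supplies the two measures. ∎
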